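# Differentially Private Goal-oriented Reinforcement Learning with Unbounded Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in tabular stochastic shortest path (SSP) problems under pure differential privacy (DP). Each episode belongs to one user and lasts until she reaches a goal, so neither her data nor her cost is bounded. Suppose there are $S$ states, $A$ actions and $K$ users, and that the optimal policy has expected cost at most $B$ and expected duration at most $T$. We give a polynomial-time $\epsilon$-DP algorithm with regret
$$\tilde O\big(B\sqrt{SAK}+BT\,SA\min\{K,S/\epsilon\}\big).$$
We then prove a lower bound of $\Omega(B\,SA\min\{K,S/\epsilon\})$. It holds under DP as soon as $T-B$ is polylogarithmic, and under the weaker joint differential privacy (JDP) when $T-B\ge S$. These results determine how the minimax regret under DP depends on $S$, $A$, $K$ and $\epsilon$, up to logarithms. A factor $T$ in the privacy term remains open. In particular, privacy leaves the leading term unchanged, but its additive cost is necessarily quadratic in the number of states.

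## 1. Introduction

Many applications of reinforcement learning (RL) have a goal rather than a deadline. A treatment continues until the patient recovers, and a support session continues until the fault is fixed. The standard model for such tasks is the *stochastic shortest path* problem (Bertsekas & Tsitsiklis, 1991), whose non-private regret is well understood (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). In these examples a trajectory is the record of one person, and the policies deployed for later users should not disclose it.

*Differential privacy* (Dwork et al., 2006) makes this requirement precise. Private tabular RL has been studied for episodes of a fixed length $H$ (Vietri et al., 2020; Chowdhury & Zhou, 2022; Qiao & Wang, 2023). The horizon serves two purposes in that work. It bounds how much one user can change the visit counts, and it bounds how much she can lose under a bad policy.

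An SSP provides neither bound. Truncating the recorded trajectory restores the first. It does not restore the second, because the user must still reach the goal. She may have to explore the environment on her own, and privacy prevents her from simply telling the next user what she found. To our knowledge, no regret guarantee is known for private SSP. We ask whether privacy still has only an additive cost, and how large that cost is. Our contributions are the following.

1. We give a private planner for truncated episodes. Its leading regret term is the optimal $\tilde O(B\sqrt{SAK})$, and it leaves few users *stranded* away from the goal.

2. We give a rescue procedure for stranded users. However long a user explores, her findings are summarized in a vector of $\ell_1$ norm $\tilde O(S)$. The two parts together have privacy cost $\tilde O(BTS^2A/\epsilon)$.

3. We show that a cost of $\Omega(BS^2A/\epsilon)$ is unavoidable. On our instances, each of the first $\Omega(S/\epsilon)$ users pays $\Omega(BSA)$ to discover the same route again. We know of no earlier lower bound for centrally private tabular RL whose privacy term is superlinear in $S$.

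Table 1 summarizes the results. Related work and all proofs are in the Appendix.

| Problem | Privacy | Upper bound | Lower bound |
|---|---|---|---|
| Horizon $H$ | $\epsilon$-JDP | $\sqrt{H^3SAK}+H^3S^2A/\epsilon$ (Qiao & Wang, 2023) | privacy term linear in $S$, as stated by Vietri et al. (2020) |
| SSP | none | $B\sqrt{SAK}+BS^2A$ (Tarbouriech et al., 2021) | $B\sqrt{SAK}$ (Rosenberg et al., 2020) |
| **SSP (this paper)** | $\epsilon$-JDP | $B\sqrt{SAK}+BTS^2A/\epsilon$ | $B\sqrt{SAK}+BS^2A/\epsilon$, if $T\ge B+S$ |
| **SSP (this paper)** | $\epsilon$-DP | $B\sqrt{SAK}+BTS^2A/\epsilon$ | $B\sqrt{SAK}+BS^2A/\epsilon$, if $T\ge B+d_0$ |

*Table 1. Regret for $K\ge S/\epsilon$, omitting constants and logarithms. Here $d_0=O(\log A\cdot\log(SA))$.*

## 2. Preliminaries

### 2.1 Stochastic Shortest Paths

An SSP has a set $\mathcal S$ of $S$ states, an initial state $s_0\in\mathcal S$, a goal $g\notin\mathcal S$, and actions $\{0,\dots,A-1\}$. Playing a pair $x=(s,a)$ produces an outcome $o=(c,s')$ from an unknown law $P_x$. Here $c\in[0,1]$ is the cost and $s'$ is the next state. We write $P_xf$ for the mean of $f(o)$. Value functions are zero at $g$.

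A policy is *proper* if it reaches $g$ almost surely from every state. Let $\pi^*$ be a stationary deterministic proper policy that minimizes the expected total cost from every state among proper policies. Its value $V^*$ satisfies $V^*(s)\le P_{(s,a)}[c+V^*(s')]$ for all $a$.

**Assumption 1.** The agent knows numbers $1\le B\le T$ such that, from every state, $\pi^*$ has expected cost at most $B$ and expected duration at most $T$.

A *controller* is a possibly randomized rule that chooses a user's next action from her own trajectory so far. For $k=1,\dots,K$, the agent selects a controller $\Gamma_k$ based on the earlier trajectories, and user $k$ runs it from $s_0$ until she reaches $g$. Episodes must end almost surely. The regret is
$$\mathrm{Reg}(K)=\mathbb E[\text{total cost of the }K\text{ users}]-KV^*(s_0).$$

Our controllers replace each observed cost $c$ by a Bernoulli$(c)$ variable, which changes no expected cost. We may therefore assume that $c\in\{0,1\}$, so there are at most $4S$ outcomes.

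### 2.2 DP in Goal-oriented Reinforcement Learning

A user is a table that lists her outcome for the $i$-th play of each pair $x$. For regret, the entries are independent draws from $P_x$. For privacy, they are arbitrary, and episodes may then be infinite. Our agent reads only a bounded prefix of each episode. Throughout, $\epsilon\in(0,1]$.

**Definition 1 (DP).** An agent is $\epsilon$-DP if replacing one user changes the probability of any event about $(\Gamma_1,\dots,\Gamma_K)$ by a factor of at most $e^\epsilon$.

**Definition 2 (JDP; Kearns et al., 2014).** An agent is $\epsilon$-JDP if replacing one user changes the probability of any event about the actions of all the other users by a factor of at most $e^\epsilon$.

Definition 1 allows the controllers to be published. It implies Definition 2 by post-processing, which is the billboard lemma of Hsu et al. (2016).

Set
$$L=3\ln(4SATK),\qquad \ell=\lfloor\log_2K\rfloor+1,\qquad \rho=4\ell^2L/\epsilon .$$
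We release running sums with the tree-based counter (Dwork et al., 2010; Chan et al., 2011). For vectors of $\ell_1$ norm at most $\Delta$, it adds independent $\mathrm{Lap}(4\ell\Delta/\epsilon)$ noise to each coordinate of each dyadic block sum. It then assembles each prefix sum from at most $\ell$ blocks.

**Lemma 1 (Privacy and accuracy of the counters).** Suppose each user contributes one vector to each of two such counters. The vectors are computed from her controller and trajectory, and they always obey the norm bounds. If the controllers depend on earlier users only through the released sums, the agent is $\epsilon$-DP. For a counter of dimension $D$, all released coordinates have error at most $\Delta\rho$ with probability at least $1-2KDe^{-L}$.

## 3. Private Planning for Truncated Episodes

We cut each episode after $H=\lceil2T\rceil\ell$ steps. A user who has not reached $g$ by then is *stranded*. The planner treats stranding as a terminal cost of $2B$, and Section 4 supplies the controller that she actually follows afterwards. Set
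$$E_1=H\rho,\qquad \eta=\frac1B\min\Big\{\frac1{40},\,L\sqrt{\frac{SA}{K}}\Big\},\qquad \beta=\frac L\eta+60BSE_1 .$$

> **Algorithm 1: Private-SSP.** Initialize the public pointers $z\equiv0$. For $k=1,\dots,K$:
>
> 1. Let $\hat N(x,o)$ be the counts released by the first counter, initially zero. Put
> $$\tilde N(x,o)=\max\{\hat N(x,o),0\}+2E_1,\qquad \tilde n(x)=\sum_o\tilde N(x,o),\qquad \tilde P_x(o)=\frac{\tilde N(x,o)}{\tilde n(x)}.$$
> 2. Set $V_{H+1}=2B$ on $\mathcal S$. For $h=H,\dots,1$, compute
> $$Q_h(x)=\tilde P_x[c+V_{h+1}(s')]-\frac{\beta}{\tilde n(x)},\qquad V_h(s)=\max\{0,\min_aQ_h(s,a)\}.$$
> Let $\pi^k_h(s)$ minimize $Q_h(s,\cdot)$.
> 3. Publish the controller that follows $\pi^k$ for $H$ steps and, if the user is stranded, runs Algorithm 2 from $z$.
> 4. Give the first counter the user's $(x,o)$ counts from those $H$ steps, with $\Delta=H$.
> 5. Give the second counter her rescue report, and update $z$ as in Section 4.2.

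**Theorem 1 (Guarantee for the truncated episodes).** Let $C_1$ be the total cost of the first $H$ steps of all episodes, and let $K'$ be the number of stranded users. Then both $\mathbb EC_1-KV^*(s_0)$ and $B\,\mathbb EK'$ are at most
$$O\big(BL\sqrt{SAK}+BTS^2AL^5/\epsilon\big).$$

**Remark 1.** The bound on $K'$ grows like $\sqrt K$. To preserve the leading term, the rescue must therefore cost only $\tilde O(B)$ per stranded user, apart from a one-time overhead. This rules out letting each of them learn from scratch.

## 4. Private Rescue for Stranded Users

### 4.1 The User's Side

Set
$$\gamma=B/T,\qquad Z=A(\lfloor6T\rfloor+1),\qquad \theta=12BL.$$
Each state has an integer pointer $z(s)\in\{0,\dots,Z-1\}$. It encodes an action $z(s)\bmod A$ and a cost estimate $\Phi(s)=\gamma\lfloor z(s)/A\rfloor\le6B$, with $\Phi(g)=0$. Advancing the pointer moves to the next action. After all actions have been rejected, the estimate rises by $\gamma$.

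> **Algorithm 2: Rescue.** Take a local copy of $z$ and set $y\equiv0$. A *run* repeats the following at the current state $s$:
>
> 1. Play $z(s)\bmod A$ and observe $(c,s')$.
> 2. Add $\xi=c+\gamma+\Phi(s')-\Phi(s)$ to $y(s)$.
> 3. If $y(s)>\theta$, increase $z(s)$ by one and reset $y(s)$ to zero.
>
> The run ends when the user reaches $g$ or some pointer reaches $Z$ (an *overflow*). While she is not at $g$, start another run with $z\equiv0$ and $y\equiv0$.

### 4.2 The Agent's Side

Only the first run is reported. Let $J(s)$ be the number of advances at $s$ in that run. Put $I=\lfloor\log_2Z\rfloor+1$, $\lambda_0=1$, and $\lambda_i=2^{i-1}$ for $1\le i\le I$. The report is
$$X_0(s)=\begin{cases}\max\{-1,\,y(s)/\theta\}&J(s)=0,\\ 1&J(s)\ge1,\end{cases}\qquad X_i(s)=\mathbf 1\{J(s)\ge\lambda_i\}\quad(1\le i\le I).$$
A user who is not stranded reports zero. The second counter sums the reports with $\Delta=S(I+1)$. Write $E_2=S(I+1)\rho$ for its error bound.

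Each coordinate $(s,i)$ has an *anchor* $\alpha_i(s)$, initially zero. The coordinate *fires* when its released sum has grown by at least $3E_2$ since its last firing, or since the start if it has never fired. After each user, the agent sets
$$z(s)\leftarrow\min\Big\{Z-1,\ \max\Big\{z(s),\ \max_{i:\,(s,i)\text{ fires}}\big(\alpha_i(s)+\lambda_i\big)\Big\}\Big\}.$$
It then resets $\alpha_i(s)$ to the new $z(s)$ for each coordinate that fired.

**Theorem 2 (Cost of the rescue).** Every episode ends almost surely, and each user's expected rescue cost is $O(BTSAL)$. The expected total rescue cost is at most
$$6B\,\mathbb EK'+O(BTS^2AL^6/\epsilon).$$

**Theorem 3 (Privacy and regret of Private-SSP).** Algorithm 1 is $\epsilon$-DP, and hence $\epsilon$-JDP. Under Assumption 1,
$$\mathrm{Reg}(K)=O\big(BL\sqrt{SAK}+BT\,SA\min\{K,S/\epsilon\}\,L^6\big).$$

**Remark 2.** The first term does not depend on $\epsilon$ and matches the non-private lower bound up to $L$. In the second term, the pointers travel a total distance of $O(TSA)$, and each unit of progress is paid for by $\tilde O(S/\epsilon)$ users. The geometric thresholds $\lambda_i$ let one bit testify against many actions at once. This keeps the dependence on $A$ linear.

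## 5. Lower Bounds

Both lower bounds use a *layered lock*. Besides $s_0$, it has $d$ layers of $w$ states each, and we put $n=dw$. Each layer state $s$ has a secret action $\sigma(s)$.

- At $s_0$, every action costs $1$. With probability $1/B$ it leads to a uniform state of the first layer, and otherwise it stays at $s_0$.
- At a layer state, actions cost $0$. The secret action leads to a uniform state of the next layer, or to $g$ from the last layer. Every other action returns to $s_0$.

Unused states lead directly to $g$ at no cost. Then $V^*(s_0)=B$, and Assumption 1 holds whenever $T\ge B+d$. An *attempt* is a stay at $s_0$ followed by one passage into the layers. Each attempt costs $B$ in expectation.

### 5.1 Regret Lower Bound under JDP

With $w=1$, a user must find all $n$ secret actions. Without help, she is exponentially unlikely to do so in $nA/32$ attempts. Each earlier user can raise this probability only by a factor $e^\epsilon$.

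**Theorem 4 (JDP lower bound).** Let $S\ge33$, $A\ge2$ and $T\ge B+S$. For every $\epsilon$-JDP agent, there is an SSP satisfying Assumption 1 on which
$$\mathrm{Reg}(K)\ge\frac{BSA}{768}\min\Big\{K,\frac{S}{30\epsilon}\Big\}.\tag{1}$$

### 5.2 Regret Lower Bound under DP

Theorem 4 leaves open whether one factor of $S$ is really the length of the optimal path. Under DP it is not. In a wide, shallow lock, a published controller must be prepared for most of the states that its user might meet.

**Theorem 5 (DP lower bound for short optimal paths).** Let $S\ge33$, $A\ge2$ and $T\ge B+d_0$, where
$$d_0=\big\lceil40\lceil\ln(20A)\rceil\ln(SA)\big\rceil.$$
For every $\epsilon$-DP agent, there is an SSP satisfying Assumption 1 on which (1) holds.

**Remark 3.** For $A\ge16$, $B\ge2$ and $K\ge SA$, Rosenberg et al. (2020) prove that every agent has regret $\Omega(B\sqrt{SAK})$ on some SSP with unit costs and $V^*\le B$. For $K<SA$, this quantity is dominated by (1) up to a constant. Hence, for $S\ge33$, $A\ge16$, $B\ge2$ and $T\ge B+d_0$, the minimax regret under $\epsilon$-DP is
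$$B\sqrt{SAK}+B\,SA\min\{K,S/\epsilon\},$$
up to logarithms and a factor $T$ in the second term. The bounds match up to logarithms for every $K$ when $T$ is polylogarithmic, and for every such $T\ge B+d_0$ when $K\ge T^2S^3A/\epsilon^2$.

**Remark 4.** Both proofs need a single user to be able to lose $\Omega(BSA)$, which can far exceed the optimal duration. They do not decide whether the $S^2$ in the known fixed-horizon upper bounds is necessary.

## 6. Conclusion and Future Work

We gave upper and lower regret bounds for private goal-oriented RL. Privacy has an additive cost, and under pure DP this cost scales as $S^2A/\epsilon$.

Several questions remain. First, the upper bound on the privacy term exceeds the lower bound by a factor $T$. Second, for agents that are only JDP, our lower bound needs $T\ge B+S$, so the dependence on $S$ is not determined for them. Third, the lower bounds use pure privacy, and approximate privacy may be cheaper. Finally, our algorithm needs the bounds $B$ and $T$ as inputs.

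# Appendix

## A. Related Work and Challenges

For non-private SSP, Cohen et al. (2021) and Tarbouriech et al. (2021) attain the optimal leading term, and Dann et al. (2023) treat rewards of both signs. We use the finite-horizon reduction with a terminal cost found in Cohen et al. (2021). Our bonus is proportional to the inverse count and is only approximately optimistic, an idea due to Lee & Oh (2025). The $(1+1/H)$ recursion is from Azar et al. (2017). The local updates in Algorithm 2 are related to real-time heuristic search (Korf, 1990) and delayed Q-learning (Strehl et al., 2006).

For private RL, planning from tree-based counts is due to Vietri et al. (2020) and was refined by Chowdhury & Zhou (2022) and Qiao & Wang (2023). These algorithms obtain JDP by making the sequence of policies DP. Attias et al. (2026) adopt privacy of the released policies as their definition. Tao et al. (2022) and Wu et al. (2023) truncate unbounded rewards before passing them to a tree-based counter, and account separately for what was cut off. We apply this device to episode lengths and pointer displacements.

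Our lower bounds combine combination locks with the packing method (Hardt & Talwar, 2010). JDP can be strictly cheaper than DP even in bandits (arXiv:2612.44592), so we argue directly from each definition.

**Challenges.** First, truncating a reward produces a bias, whereas truncating an episode leaves a user who still has to reach the goal. Second, the evidence in a rescue varies greatly in size. One user may reject many actions at a state, while another sees only a small excess cost that matters after averaging over many users. The agent must use both kinds of evidence, and noise must not push a pointer past the optimal action. Third, in a shallow lock a user can succeed by luck with probability far above $e^{-\Omega(S)}$. Packing must therefore be applied to the set of secrets on which a controller works well.

## B. Technical Lemmas

**Lemma 2 (Ville's inequality).** If an adapted sequence satisfies $\mathbb E[e^{Y_i}\mid\text{past}]\le1$, then
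$$\Pr\Big[\exists n:\sum_{i\le n}Y_i\ge L\Big]\le e^{-L}.$$

We also use $\mathbb Ee^Y\le e^{\mathbb EY^2}$ for mean-zero $Y$ with $|Y|\le1$. The next lemma is a discrete form of Khas'minskii's lemma.

**Lemma 3.** Consider a finite Markov chain with an absorbing, cost-free goal and step costs in $[0,b]$. Suppose the total cost $C$ satisfies $F(s):=\mathbb E_sC\le b$ for all $s$. For $0<\mu\le1/(4b)$, let $U(s)=\mu^{-1}\ln\mathbb E_se^{\mu C}$. Then
$$0\le U(s)\le F(s)+4\mu b^2,\qquad \mathbb E_s\,e^{\mu(c+U(s')-U(s))}=1,$$
where $(c,s')$ is the first step.

*Proof.* Let $C_N$ be the cost of the first $N$ steps, $M_N=\max_s\mathbb E_se^{\mu C_N}$, and $u=\mu b$. We have
$$e^{\mu C_N}-1=\sum_{t\le N}(e^{\mu c_t}-1)e^{\mu(C_N-C_t)},\qquad e^{\mu c_t}-1\le(1+u)\mu c_t .$$
The Markov property gives $\mathbb E_se^{\mu C_N}\le1+(1+u)\mu F(s)M_N$. Hence $M_N\le1/(1-u-u^2)$. Letting $N\to\infty$ and taking logarithms,
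$$U(s)\le F(s)\frac{1+u}{1-u-u^2}\le F(s)(1+4u).$$
The identity follows by conditioning on the first step. ∎

**Proof of Lemma 1.** Condition on the users' local randomness. Fix values for all noisy block sums, which also fixes every controller. The joint density at these values is a product of Laplace densities.

Replacing one user changes only her two vectors. Each changes by at most $2\Delta$ in $\ell_1$ norm and belongs to at most $\ell$ blocks. Each counter therefore changes the density by a factor of at most $e^{\epsilon/2}$. The controllers are a post-processing of the block sums, so the agent is $\epsilon$-DP.

A counter uses at most $2KD$ noise variables. Each exceeds $4\ell\Delta L/\epsilon$ in absolute value with probability $e^{-L}$, and a released coordinate contains at most $\ell$ of them. ∎

## C. Proofs of Section 3

Consider the $H$-step problem with terminal cost $2B$ on $\mathcal S$. Let $W_h^\pi$ be the value of $\pi$, let $\bar\pi$ be an optimal policy, and let $W_h$ be its value. Following $\pi^*$ shows that $0\le W_h\le3B$. By Markov's inequality, $\pi^*$ survives each block of $\lceil2T\rceil$ steps with probability at most $1/2$. Therefore
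$$W_1(s_0)\le V^*(s_0)+2B/K.\tag{2}$$

Apply Lemma 3 to the chain of pairs $(h,s)$ under $\bar\pi$, treating the terminal cost as a final step. Take $b=3B$ and $\mu=\eta$. We obtain functions $U_h$ with $U_{H+1}=2B$ on $\mathcal S$ and
$$0\le U_h\le W_h+\kappa\le4B,\qquad\kappa=36\eta B^2 .$$

Let $N_k(x,o)$ be the true counts from the first $H$ steps of the episodes before $k$, and let $n_k(x)=\sum_oN_k(x,o)$. Write $Y_h(o)=c+W_{h+1}(s')$, and let $v_h(x)$ be its variance under $P_x$. Let $\mathcal E_k$ be the event that the following hold for all indices:

- **(a)** $|\hat N(x,o)-N_k(x,o)|\le E_1$.
- **(b)** $\sum_oN_k(x,o)\,[c+U_{h+1}(s')-U_h(s)]\le L/\eta$ for $x=(s,\bar\pi_h(s))$.
- **(c)** $\sum_oN_k(x,o)\,[P_xY_h-Y_h(o)]\le\eta\, n_k(x)v_h(x)+L/\eta$.
- **(d)** $|N_k(x,o)-n_k(x)P_x(o)|\le n_k(x)P_x(o)/H+HL$.

This event is determined before episode $k$. Lemma 1 controls (a). Lemma 2 controls (b) through Lemma 3, (c) through $4\eta B\le1$, and (d) through centered indicators scaled by $\pm1/H$. Since $H\le3TK$,
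$$\Pr[\mathcal E_k^c]\le(8KS^2A+SH+SAH+8S^2A)e^{-L}\le1/K.$$
By (a),
$$\tilde N(x,o)\ge N_k(x,o),\qquad n_k(x)+H\le\tilde n(x)\le n_k(x)+12SE_1.\tag{3}$$

**Lemma 4.** On $\mathcal E_k$, we have $V_h\le U_h$ for all $h$.

*Proof.* The claim holds at $H+1$. Assume it at $h+1$, and let $x=(s,\bar\pi_h(s))$. By (b) and (3),
$$\tilde n(x)\big(\tilde P_x[c+U_{h+1}]-U_h(s)\big)\le L/\eta+12SE_1\cdot5B=\beta .$$
Thus $Q_h(x)\le U_h(s)$. Since $U_h(s)\ge0$, it follows that $V_h(s)\le U_h(s)$. ∎

**Lemma 5.** Let $D_k=W_1^{\pi^k}(s_0)-W_1(s_0)$. On $\mathcal E_k$,
$$D_k\le506\,\eta B^2+17\beta\;\mathbb E_k\sum_h\frac1{n_k(x_h)+H}.$$
Here $\mathbb E_k$ is conditional on the past, and the sum runs over the pairs played in the first $H$ steps of episode $k$.

*Proof.* Put $\pi=\pi^k$ and $G_h=W_h^\pi-V_h+2\kappa$. Lemma 4 gives $V_h\le W_h+\kappa$. Together with $W_h\le W_h^\pi$, this yields
$$|V_h-W_h|\le\min\{G_h,3B\},\qquad D_k\le G_1(s_0).$$

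Fix $x=(s,\pi_h(s))$. Write $c+V_{h+1}=Y_h+(V_{h+1}-W_{h+1})$, a quantity in $[0,5B]$. Apply (c) to the first summand, (d) to the second, and (3) to the excess counts $\tilde N-N_k$. This gives
$$\tilde n(x)(P_x-\tilde P_x)[c+V_{h+1}]\le n_k(x)\Big(\eta v_h(x)+\frac{P_xG_{h+1}}H\Big)+\beta+12BSHL .$$
Since $12BSHL\le\beta$ and $V_h(s)\ge Q_h(x)$,
$$G_h(s)\le\Big(1+\frac1H\Big)P_xG_{h+1}+\eta v_h(x)+\frac{3\beta}{\tilde n(x)} .$$
At the goal and at step $H+1$, we have $G=2\kappa$. Unrolling the recursion,
$$D_k\le e\Big(2\kappa+\eta\,\mathbb E_k\sum_hv_h(x_h)+3\beta\,\mathbb E_k\sum_h\frac1{\tilde n(x_h)}\Big).\tag{4}$$

Because $P_xY_h\ge W_h(s)\ge0$,
$$v_h(x)\le P_xY_h^2-W_h(s)^2\le7B\,P_xc+P_xW_{h+1}^2-W_h(s)^2 .$$
Telescoping and using $W_{H+1}^2\le2BW_{H+1}$ gives
$$\mathbb E_k\sum_hv_h(x_h)\le7BW_1^\pi(s_0)\le7B(3B+D_k).$$
Substitute this into (4). Since $7e\eta B\le1/2$, rearranging and applying (3) proves the lemma. ∎

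**Proof of Theorem 1.** If the $i$-th recorded play of $x$ occurs in episode $k$, then $n_k(x)+H\ge i$. Thus, on every sample path,
$$\sum_{k,h}\frac1{n_k(x_h)+H}\le SA(1+\ln(KH))\le SAL.$$
Outside $\mathcal E_k$, use $D_k\le H+2B$. By Lemma 5 and (2),
$$R:=\sum_k\mathbb E\big[W_1^{\pi^k}(s_0)-V^*(s_0)\big]\le506\eta B^2K+17\beta SAL+H+4B .$$
We have $E_1=O(TL^4/\epsilon)$. The choice of $\eta$ therefore gives $R=O(BL\sqrt{SAK}+BTS^2AL^5/\epsilon)$.

Suppose $\pi$ has expected $H$-step cost $\bar c$ and strands the user with probability $p$. Then $W_1^\pi(s_0)=\bar c+2Bp$. The Bellman inequality for $V^*$ gives $V^*(s_0)\le\bar c+Bp$. Hence $W_1^\pi(s_0)-V^*(s_0)$ is at least $\bar c-V^*(s_0)$, and also at least $Bp$. Summing over users bounds both quantities in the theorem by $R$. ∎

## D. Proofs of Section 4

**Lemma 6 (Cost of a run).** For arbitrary outcomes, and at every time during a run,
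$$\sum_t(c_t+\gamma)\le6B+\theta\sum_s\big(X_0(s)+2J(s)\big),$$
where $X_0$ and $J$ are computed from the run so far. In particular, a run costs at most $C_{\max}:=6B+3\theta SZ=O(BTSAL)$ and lasts at most $C_{\max}/\gamma$ steps.

*Proof.* Let $\Phi_t$ be the estimate used at step $t$. Then
$$c_t+\gamma=\xi_t+\Phi_t(s_t)-\Phi_t(s_{t+1}).$$
The estimates lie in $[0,6B]$, and each advance raises one of them by at most $\gamma$. Therefore
$$\sum_t(c_t+\gamma)\le6B+\sum_t\xi_t+\gamma\sum_sJ(s).$$

Group the last two sums by state. If $J(s)=0$, state $s$ contributes $y(s)\le\theta X_0(s)$. Otherwise, since $\xi_t\le8B$, it contributes at most
$$J(s)(\theta+8B+\gamma)+\theta\le\theta\big(2J(s)+X_0(s)\big).$$
The last claim follows from $J(s)\le Z$. ∎

We next identify a position that the pointers are unlikely to pass. Under $\pi^*$, the costs $c+2\gamma$ lie in $[0,3B]$ and have expected total at most $3B$. Lemma 3 with $b=3B$ and $\mu=1/(12B)=L/\theta$ gives a function $U^\circ$ with values in $[0,6B]$. Define
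$$z^*(s)=A\lfloor U^\circ(s)/\gamma\rfloor+\pi^*(s)\le Z-1.$$
Call a run *sound* if $z\le z^*$ coordinatewise throughout. A sound run cannot overflow.

**Lemma 7 (Soundness).** A run that starts from pointers $z\le z^*$ is sound with probability at least $1-Se^{-L}$. If also $z(s)=z^*(s)$ at the start, then
$$\mathbb E\big[e^{LX_0(s)}\mathbf 1\{\text{sound}\}\big]\le1+e^{-L}.$$

*Proof.* Stop the run when some pointer first exceeds $z^*$. Until then, $\Phi\le U^\circ$. At a step with $z(s)=z^*(s)$, the action is $\pi^*(s)$ and $\Phi(s)\ge U^\circ(s)-\gamma$. Hence
$$\xi\le c+2\gamma+U^\circ(s')-U^\circ(s),$$
and Lemma 3 gives $\mathbb E[e^{\mu\xi}\mid\text{past}]\le1$.

For fixed $s$, let $M$ be the product of $e^{\mu\xi}$ over these steps. It is a nonnegative supermartingale starting at one. The pointer passes $z^*(s)$ only if $M>e^{\mu\theta}=e^L$. Lemma 2 and a union bound prove the first claim.

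If the run is sound and starts at $z(s)=z^*(s)$, then $J(s)=0$. At its end, $e^{LX_0(s)}=\max\{e^{-L},M\}$. The second claim follows from $\mathbb EM\le1$. ∎

**Proof of Theorem 2.** A run from $z\equiv0$ overflows with probability at most $Se^{-L}\le1/2$. So every episode ends almost surely. Given that a first run overflows, the later runs cost at most $2C_{\max}$ in expectation. Each user's expected rescue cost is therefore at most $3C_{\max}$.

*The good event.* Let $z^k$ be the pointers published for user $k$, and let $X^k$ be her report. Say that she is *critical for $s$* if she is stranded, $z^k\le z^*$, and $z^k(s)=z^*(s)$. For such a user, put
$$M_k(s)=e^{LX_0^k(s)}\mathbf 1\{\text{her first run is sound}\}.$$
For other users, put $M_k(s)=1$. By Lemma 7, the product of $M_k(s)$ over any fixed interval of users has mean at most $(1+e^{-L})^K\le2$.

Let $\mathcal G$ be the event that:

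- **(i)** the second counter always has error at most $E_2$;
- **(ii)** every stranded user with $z^k\le z^*$ has a sound first run;
- **(iii)** for every state and every interval, the product of $M_k(s)$ is less than $e^L$.

Lemmas 1 and 7, Markov's inequality and $I+1\le7AT$ give
$$\Pr[\mathcal G^c]\le\big(2KS(I+1)+KS+2SK^2\big)e^{-L}\le1/K.$$

The firings of a coordinate divide the users into consecutive *windows*, the last of which may be unfinished. By (i), the true sum over a window that ends in a firing is at least $E_2\ge1$. The true sum over any window is at most $5E_2+1\le6E_2$, because the coordinate had not fired before the window's last user.

*The public pointers stay below $z^*$ on $\mathcal G$.* We argue by induction over users. The public pointers never decrease, so every user in the current window of $(s,i)$ starts with a pointer at least $\alpha_i(s)$. Suppose $(s,i)$ fires.

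If $i\ge1$, some user in the window has $J(s)\ge\lambda_i$. Her run is sound, so $\alpha_i(s)+\lambda_i\le z^*(s)$.

If $i=0$, the same conclusion can fail only when $\alpha_0(s)=z^*(s)$. In that case every stranded user in the window is critical for $s$ and has a sound run. Their reports $X_0^k(s)$ sum to at least one, contradicting (iii). This completes the induction.

*The total cost.* On $\mathcal G$, the cap $Z-1$ has no effect, so each firing raises $\alpha_i(s)$ by at least $\lambda_i$. There are thus at most $Z/\lambda_i+1$ windows. Since $\lambda_i\le Z$,
$$\lambda_i\sum_kX_i^k(s)\le12ZE_2\qquad(0\le i\le I).$$
Also $J(s)\le\sum_{i\ge1}\lambda_iX_i(s)$. No run overflows on $\mathcal G$, so Lemma 6 bounds the total rescue cost there by
$$6BK'+12(1+2I)\theta SZE_2=6BK'+O(BTS^2AL^6/\epsilon).$$

Outside $\mathcal G$, the first runs cost at most $KC_{\max}$ in total. Each user's first run overflows with probability at most $\Pr[\mathcal G^c]$. These two sources add at most $3KC_{\max}\Pr[\mathcal G^c]\le3C_{\max}$ to the expectation. ∎

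**Proof of Theorem 3.** For arbitrary users, the two reported vectors have $\ell_1$ norms at most $H$ and $S(I+1)$. By Lemma 6, they depend on a bounded prefix of the episode. The policy $\pi^k$ and the pointers $z^k$ are functions of the released sums, so Lemma 1 gives privacy.

Adding Theorems 1 and 2 gives the regret bound with $S/\epsilon$ in place of the minimum. Each user's expected cost is also at most $H+3C_{\max}=O(BTSAL)$, which gives the bound with $K$. ∎

## E. Proofs of Section 5

In both theorems we will have $n\ge\max\{16,S/3\}$. Draw $\sigma$ uniformly from the $A^n$ secrets, and set
$$t=\lfloor nA/32\rfloor\ge nA/64.$$
Call an episode *quick* if it reaches $g$ within $t$ attempts.

A user's expected regret is $B(\mathbb E[\text{number of attempts}]-1)$. This is nonnegative and at least $Bt\Pr[\text{not quick}]$. It therefore suffices to prove that, on average over $\sigma$,
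$$\Pr[\text{episode }k\text{ is not quick}]\ge\tfrac14\qquad\text{whenever }k-1\le\frac n{10\epsilon}.\tag{5}$$
Indeed, (5) gives average regret at least $\frac{Bt}{4}\min\{K,\frac{n}{10\epsilon}\}$, so some $\sigma$ satisfies (1).

For a fixed controller, we generate the episode from a seed $\omega$ that is independent of $\sigma$. The seed contains the controller's randomness and the waiting times at $s_0$. For each attempt $j$, it also contains a uniform path $p^j\in[w]^d$, which the attempt follows until its first wrong action.

**Lemma 8 (Counting trajectories).** Fix a controller and $\omega$. As $\sigma$ varies, the first $t$ attempts produce at most $A^ne^{-0.3n}$ different trajectories.

*Proof.* Call a play at a layer state a *question* if the secret action of that state has not been played before. Its answer is "yes" if the action is the secret one, and "no" otherwise. The outcome of every other play is determined by $\omega$ and the past. Hence the string of answers determines the trajectory, and no possible string is a proper prefix of another.

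A string has at most $n$ answers "yes" and at most $t$ answers "no". Padding each string to exactly these counts is injective, so there are at most $\binom{n+t}n$ strings.

For $u=3/(2A)$, the binomial theorem gives $\binom{n+t}n\le u^{-n}(1-u)^{-t}$. By convexity, $-\ln(1-u)\le(2\ln4)/A$ for $A\ge2$. Thus
$$\binom{n+t}n\le A^n\exp\Big(n\ln\frac23+\frac{n\ln4}{16}\Big)\le A^ne^{-0.3n}.\qquad∎$$

### E.1 Proof of Theorem 4

Take $w=1$ and $d=n=S-1$. A quick trajectory plays every secret action, so it determines $\sigma$. By Lemma 8, a controller chosen independently of $\sigma$ is quick with probability at most $e^{-0.3n}$.

Fix $\sigma$ and all the users' tables. Whether episode $k$ is quick is then an event about the actions of user $k$. Replace users $1,\dots,k-1$, one at a time, by a dummy user whose every outcome is $(0,g)$. By JDP, this changes the probability of the event by a factor of at most $e^{\epsilon(k-1)}$.

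After the replacement, $\Gamma_k$ is independent of $\sigma$. Averaging over the tables and over $\sigma$ gives
$$\Pr[\text{episode }k\text{ is quick}]\le e^{\epsilon(k-1)-0.3n}.$$
For $k-1\le n/(10\epsilon)$, this is at most $e^{-0.2n}\le1/2$, which proves (5). ∎

### E.2 Proof of Theorem 5

If $S-1\le d_0$, the instance of Section E.1 already satisfies Assumption 1, and DP implies JDP. Otherwise take $d=d_0$ and $w=\lfloor(S-1)/d\rfloor$, so that $n\ge(S-1)/2$.

For a controller $\Gamma$, let $\Sigma(\Gamma)$ be the set of secrets on which it is quick with probability at least $1/2$.

**Lemma 9.** Every controller satisfies $|\Sigma(\Gamma)|\le A^ne^{-0.2n}$.

*Proof.* Put $r=\lceil\ln(20A)\rceil$ and $m=wr$. A *plan* $\varphi$ assigns a sequence of $d$ actions to each path in $[w]^d$. Let $f(\varphi,\sigma)$ be the fraction of paths on which all $d$ actions agree with $\sigma$.

We first bound the $m$-th moment of $f$ for a fixed plan. Draw $m$ independent uniform paths, and let $\mathcal U$ be the set of layer states that none of them visits. Success on all $m$ paths prescribes $\sigma$ outside $\mathcal U$. For every set $\mathcal I$ of layer states, $\Pr[\mathcal I\subseteq\mathcal U]\le e^{-m|\mathcal I|/w}$. Therefore
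$$\mathbb E_\sigma f(\varphi,\sigma)^m\le A^{-n}\,\mathbb EA^{|\mathcal U|}=A^{-n}\sum_{\mathcal I}(A-1)^{|\mathcal I|}\Pr[\mathcal I\subseteq\mathcal U]\le A^{-n}(1+Ae^{-r})^n\le A^{-n}e^{n/20}.\tag{6}$$

Next, let $q_j(\sigma,\omega)$ be the probability that attempt $j$ takes place and succeeds when $p^j$ is redrawn and the rest of $\omega$ is kept. If $\sigma\in\Sigma(\Gamma)$, then $\sum_{j\le t}\mathbb E_\omega q_j\ge1/2$. By Jensen's inequality,
$$\mathbb E_\omega\max_{j\le t}q_j(\sigma,\omega)^m\ge(2t)^{-m}.\tag{7}$$

Now fix $\omega$. The trajectory before attempt $j$ determines a plan, namely the actions that $\Gamma$ would take along each path if none of them were rejected. If the attempt takes place, then $q_j=f(\varphi,\sigma)$ for this plan. Otherwise $q_j=0$. By Lemma 8, at most $tA^ne^{-0.3n}$ plans arise as $\sigma$ and $j\le t$ vary. Summing (6) over these plans gives
$$\mathbb E_\sigma\max_{j\le t}q_j(\sigma,\omega)^m\le te^{-n/4}.$$

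Average over $\omega$ and combine with (7):
$$\frac{|\Sigma(\Gamma)|}{A^n}\le t(2t)^me^{-n/4}\le(2t)^{2m}e^{-n/4}.$$
Finally, $2t\le SA$ and $d\ge40r\ln(SA)$ imply $(2t)^{2m}\le e^{n/20}$. ∎

To finish, let $\nu$ be the law of $\Gamma_k$ when users $1,\dots,k-1$ are dummies. It does not depend on $\sigma$. By DP, the law of $\Gamma_k$ under any secret is at most $e^{\epsilon(k-1)}\nu$. For $k-1\le n/(10\epsilon)$, Lemma 9 gives
$$\Pr[\sigma\in\Sigma(\Gamma_k)]\le e^{\epsilon(k-1)}\,\mathbb E_{\Gamma\sim\nu}\frac{|\Sigma(\Gamma)|}{A^n}\le e^{-0.1n}\le\frac12 .$$
Given $\sigma$, the table of user $k$ is independent of $\Gamma_k$. Whenever $\sigma\notin\Sigma(\Gamma_k)$, her episode therefore fails to be quick with probability at least $1/2$. This proves (5) and the theorem. ∎
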